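# A Short Proof of the Subset Customer-Cost Lower Bounds for Separable Quadratic UFL

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the UFL (Uncapacitated Facility Location) problem with separable quadratic transportation costs having positive coefficients, Günlük, Lee and Weismantel showed that their subset customer-cost lower bounds are valid and convex. We give a short, self-contained proof of this theorem. It consists of completing a square, one linear estimate, and the inequality $s(s-1)\ge 0$ for integer $s$. The same steps give their arc-flow lower bounds for optimal solutions. Separately, we answer their question on discrete convexity of a single customer's cost, when the arc costs are positive multiples of one continuous convex function that is minimized at zero.

**Keywords:** facility location, mixed integer nonlinear programming, valid inequalities

## Introduction

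A convex MINLP (Mixed Integer NonLinear Programming) model can have a weak continuous relaxation. To tighten it, one looks for inequalities that hold at all feasible solutions and that keep the relaxation convex. Günlük, Lee and Weismantel [6] found such a family for the separable quadratic UFL problem. Their *subset customer-cost lower bounds* compare the harmonic mean of the costs of a set of customers with an affine function of the number of open facilities. Their main theorem [6, Theorem 2.7] asserts that these inequalities are valid and convex.

The proof in [6] has five steps:

1. the problem of a single customer is solved through the KKT conditions;
2. a bound is derived for each fixed number of open facilities;
3. the second differences of these bounds are shown to be nonnegative;
4. this discrete convexity is used to extrapolate from two consecutive cardinalities to all the others;
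5. concavity of the harmonic mean is argued separately.

We know of no other proof of the whole theorem, but two of the steps have known replacements. Fischetti [3, Proposition 1] carries out step 1 with the Cauchy–Schwarz inequality, and step 5 is a textbook fact (see [2, Exercise 3.17]). These replacements leave steps 2–4 in place. Other work on the model concerns perspective reformulations (see [5, 7]) and Benders decomposition (see [4]).

We avoid steps 2–4 by extrapolating the *reciprocal* of the bound. The reciprocal of a customer's least cost is linear in the facility variables, so a termwise estimate treats all cardinalities at once. One product identity then returns us to the costs. Steps 1 and 5 both follow from a single completed square.

The tools are classical, and our contribution is the way they are combined. Lemma 1.1 is a form of the Cauchy–Schwarz inequality, and it is the scalar case of the variational formula for parallel sums (see [1]). Estimate (3) is the usual threshold bound for a sum of largest entries (see [9], for example). Inequality (4) is the reversal of the arithmetic–harmonic mean inequality when one weight is nonpositive, and it uses integrality in the manner of a split cut (see [8], for example). Everything that we use is proved below.

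Section 1 contains the model and the lemma. Section 2 contains the proof of the theorem, followed by the arc-flow lower bounds. Section 3, which is independent of that proof, treats more general costs.

## 1 The UFL problem

Let $M:=\{1,\dots,m\}$ index the facilities and $N:=\{1,\dots,n\}$ the customers. The data are opening costs $c_i$ and transportation coefficients $q_{ij}>0$. The variable $y_i$ records whether facility $i$ is open, $x_{ij}$ is the share of the demand of customer $j$ that it supplies, and $\phi_j$ is the cost charged for customer $j$. The model of [6] is

$$
\mathrm{P}^{\mathrm{SQ}}_{\mathrm{UFL}}:\qquad
\begin{array}{lll}
\min & c^Ty+\sum_{j\in N}\phi_j & \\
\text{subject to:} & \sum_{i\in M}q_{ij}x_{ij}^2\le\phi_j\,, & \text{for } j\in N,\\
& 0\le x_{ij}\le y_i\,, & \text{for } i\in M,\ j\in N,\\
& \sum_{i\in M}x_{ij}=1\,, & \text{for } j\in N,\\
& y\in\{0,1\}^M. &
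\end{array}
$$

Every feasible solution has at least one open facility.

**Lemma 1.1.** *Let $I$ be a nonempty finite set, let $v\in\mathbb{R}^I_{++}$, and let $h(v):=1/\sum_{i\in I}1/v_i$. Then*

$$
h(v)=\min\Big\{\sum_{i\in I}v_iw_i^2\ :\ w\in\mathbb{R}^I,\ \sum_{i\in I}w_i=1\Big\},
$$

*and the only minimizer is given by $w_i=h(v)/v_i$.*

*Proof.* If $\sum_i w_i=1$, then expanding the square gives

$$
\sum_{i\in I}v_i\big(w_i-h(v)/v_i\big)^2=\sum_{i\in I}v_iw_i^2-h(v).
$$

The left-hand side is nonnegative. It vanishes exactly at $w_i=h(v)/v_i$, and these numbers sum to one. □

## 2 Separable quadratic UFL

### 2.1 Subset customer-cost lower bounds

Given a nonempty $S\subseteq N$, let $p_i:=\sum_{j\in S}1/q_{ij}$. Number the facilities so that $p_1\ge p_2\ge\dots\ge p_m$, and let

$$
H_S^k:=1/(p_1+\dots+p_k),\qquad\text{for } 1\le k\le m.
$$

The subset customer-cost lower bound is

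$$
1\Big/\sum_{j\in S}1/\phi_j\ \ge\ H_S^k\Big(k+1-\sum_{l\in M}y_l\Big)+H_S^{k+1}\Big(-k+\sum_{l\in M}y_l\Big).\tag{1}
$$

**Theorem 2.1** ([6, Theorem 2.7]). *For every nonempty $S\subseteq N$ and every integer $k$ with $1\le k\le m-1$, all feasible solutions of $\mathrm{P}^{\mathrm{SQ}}_{\mathrm{UFL}}$ satisfy (1). Moreover, (1) is convex: its solutions $(\phi_S,y)\in\mathbb{R}^S_{++}\times\mathbb{R}^M$ form a convex set.*

*Proof.* By Lemma 1.1, the left-hand side of (1) is a minimum of linear functions of $\phi_S$, so it is concave. The right-hand side is affine in $y$. Hence (1) is convex.

Now take a feasible $(x,y,\phi)$. Lemma 1.1, applied on the set of open facilities with $v_i=q_{ij}$ and $w_i=x_{ij}$, gives $\phi_j\ge 1/\sum_{i\in M}(y_i/q_{ij})>0$. Taking reciprocals and summing over $S$, we get

$$
0<\sum_{j\in S}1/\phi_j\le\sum_{i\in M}p_iy_i.\tag{2}
$$

Let $a:=p_1+\dots+p_k$, $b:=a+p_{k+1}$ and $s:=\sum_{l\in M}y_l-k$. The difference $p_i-p_{k+1}$ is nonnegative for $i\le k$ and nonpositive for $i>k$, so

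$$
\begin{aligned}
\sum_{i\in M}p_iy_i&=(k+s)p_{k+1}+\sum_{i\in M}(p_i-p_{k+1})y_i\\
&\le(k+s)p_{k+1}+\sum_{i\le k}(p_i-p_{k+1})\ =\ (1-s)a+sb.
\end{aligned}\tag{3}
$$

Because $s$ is an integer,

$$
\big((1-s)a+sb\big)\Big(\frac{1-s}{a}+\frac{s}{b}\Big)=1-s(s-1)\frac{(b-a)^2}{ab}\le 1.\tag{4}
$$

By (2) and (3), the first factor in (4) is positive. Therefore

$$
1\Big/\sum_{j\in S}1/\phi_j\ \ge\ \frac{1}{(1-s)a+sb}\ \ge\ \frac{1-s}{a}+\frac{s}{b}\,,
$$

which is (1). □

We note that the first paragraph of the proof also repairs a step in [6]. The proof of Lemma 2.4 there infers that $h$ is concave because $1/h$ is convex. The conclusion is true, but the inference fails in general: $t\mapsto t$ is convex on $\mathbb{R}_{++}$, and its reciprocal is not concave.

### 2.2 Arc-flow lower bounds

The other theorem of [6] also follows from (3) and (4). For $i\in M$, $j\in N$ and $1\le k\le m$, let

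$$
L_{ij}^k:=\frac{1/q_{ij}}{1/q_{ij}+\tau_{ij}^{k-1}}\,,
$$

where $\tau_{ij}^{k-1}$ is the sum of the $k-1$ largest of the numbers $1/q_{lj}$ with $l\ne i$. This merges the two cases of the definition in [6]. The range of $k$ in the next theorem is printed in [6] as $1\le k\le n-1$. We use the range on which $L_{ij}^k$ and $L_{ij}^{k+1}$ are defined.

**Theorem 2.2** ([6, Theorem 2.10]). *For $i\in M$, $j\in N$ and integer $k$ with $1\le k\le m-1$, all optimal solutions of $\mathrm{P}^{\mathrm{SQ}}_{\mathrm{UFL}}$ satisfy*

$$
x_{ij}\ge L_{ij}^k\Big((k+1)y_i-\sum_{l\in M}y_l\Big)+L_{ij}^{k+1}\Big(-ky_i+\sum_{l\in M}y_l\Big)+\big(L_{ij}^k-L_{ij}^{k+1}\big)(1-y_i).
$$

*Proof.* If $y_i=0$, the right-hand side equals $(L_{ij}^k-L_{ij}^{k+1})(1-\sum_l y_l)$. This is at most zero, since $L_{ij}^k>L_{ij}^{k+1}$ and some facility is open.

Suppose that $y_i=1$. Let $p_l:=1/q_{lj}$, and renumber the facilities so that $i=1$ and $p_2\ge\dots\ge p_m$. Define $a$, $b$ and $s$ as in the proof of Theorem 2.1, so that $L_{1j}^k=p_1/a$ and $L_{1j}^{k+1}=p_1/b$. Estimate (3) still holds: only $p_1$ can be out of order, and its term is the same on both sides because $y_1=1$.

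On the open facilities, the minimizer in Lemma 1.1 with $v_l=q_{lj}$ has entries in $[0,1]$. It is therefore a feasible allocation for customer $j$, and an optimal solution must use it. By (3) and (4),

$$
x_{1j}=\frac{p_1}{\sum_{l\in M}p_ly_l}\ \ge\ p_1\Big(\frac{1-s}{a}+\frac{s}{b}\Big)=(1-s)L_{1j}^k+sL_{1j}^{k+1},
$$

which is the required inequality when $y_1=1$. □

## 3 UFL with more general convex costs

Identity (4) is specific to reciprocals. For other costs, it is left open in [6, Section 4] whether the least cost of one customer is discrete convex in the number of open facilities. An averaging argument shows that it is.

Fix a customer and drop its index. Let $0<q_1\le\dots\le q_m$, let $\zeta:[0,1]\to\mathbb{R}$ be continuous and convex, and for $1\le k\le m$ define

$$
z^k:=\min\Big\{\sum_{i\in M}q_i\zeta(x_i)\ :\ \sum_{i\in M}x_i=1,\ \ \mathbf{0}\le x\le y,\ \ \sum_{i\in M}y_i=k,\ \ y\in\{0,1\}^M\Big\}.
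$$

The assumptions of [6] include $\zeta'(0)\ge0$, so they imply the hypothesis of the next theorem.

**Theorem 3.1.** *If the continuous convex function $\zeta$ attains its minimum at $0$, then $z^k+z^{k+2}\ge 2z^{k+1}$ for $1\le k\le m-2$.*

*Proof.* Subtracting $\zeta(0)$ from $\zeta$ shifts all the $z^k$ equally, so we may assume that $\zeta\ge\zeta(0)=0$. If the open facilities are $i_1<i_2<\cdots$, then replacing each $i_r$ by facility $r$, with the same flow, does not increase the cost. Thus $z^k$ is attained by an allocation $u$ on facilities $1,\dots,k$, and $z^{k+2}$ by an allocation $v$ on facilities $1,\dots,k+2$. Let

$$
w_i:=\frac{u_i+v_i}{2}\quad\text{for } i\le k,\qquad w_{k+1}:=\frac{v_{k+1}+v_{k+2}}{2}.
$$

Then $w$ is a feasible allocation on $k+1$ facilities. By convexity of $\zeta$, and because $q_{k+1}\le q_{k+2}$ and $\zeta\ge 0$,

$$
2z^{k+1}\le\sum_{i\le k}q_i\big(\zeta(u_i)+\zeta(v_i)\big)+q_{k+1}\big(\zeta(v_{k+1})+\zeta(v_{k+2})\big)\le z^k+z^{k+2}.\qquad\square
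$$

Consequently, all the points $(k,z^k)$ lie on their lower convex envelope, and the envelope computation proposed in [6] can be omitted.
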